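# A Short Proof of the SafeOpt Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The SafeOpt algorithm of Sui, Gotovos, Burdick, and Krause (2015) maximizes an unknown function from noisy samples. With high probability, it never samples below a safety threshold and finds an $\epsilon$-optimal safely reachable decision. The original analysis cuts a run into stages during which the safe set is constant, bounds the uncertainty within each stage, and chains the stages together. We prove the same theorem, with the same constants, without stages. Few rounds sample a confidence interval wider than $\epsilon$, and every other round advances the safe set by one step of the reachability operator. The argument is self-contained, and it also gives a bound in which the size of the reachable set is no longer a factor and is replaced by an additive term.

## 1. Introduction

An algorithm that may only try decisions it knows to be safe has to earn access to the good ones, by using its observations to certify further decisions. A convergence proof must therefore follow two quantities: the certified set, which grows, and the uncertainty within that set, which can jump whenever the set grows. Sui et al. (2015) deal with these jumps by waiting for a long period in which the set does not change. We show that no such period is needed. It is enough to count the rounds of small uncertainty, wherever in the run they occur.

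**Related work.** The original proof consists of ten lemmas and four corollaries, and imports a confidence bound and a variance estimate from Srinivas et al. (2010). The proofs we know for direct extensions of the theorem keep its division into stages (e.g., Berkenkamp et al., 2023). Turchetta et al. (2019) refine the stage estimate using earlier measurements, but their bound still has the size of the reachable set as a factor. In reinforcement learning, As et al. (2025) compete with the set reachable in $H$ steps, at the cost of a factor $H+1$.

The closest argument to ours is Theorem 1 of Prajapat et al. (2024). They sum squared confidence widths over an entire run to bound the number of samples of width at least $\epsilon$, and we use the same count. Related counts appear in the bandit literature (e.g., Cai et al., 2021). Their sampling rule differs from SafeOpt, and it stops at the first round of small uncertainty. For SafeOpt, one such round does not imply near-optimality, as we show in Section 4.

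**Our contributions.** We observe that a round of small uncertainty makes a full step of progress, whether or not the safe set has just changed. The inequalities behind this are those in Lemmas 7 and 8 of Sui et al. (2015), where they are applied at the end of a stage. Applying them to a single round, and combining them with the count above, removes the following parts of the original proof:

- the nesting of the candidate sets within a stage (their Lemma 4);
- the decay of widths within a stage, and the implicitly defined stage lengths (Lemma 5 and Corollary 2);
- the upper bound on the certified set (Lemma 9);
- the chaining of stages (Lemma 10 and Corollary 4).

Two short lemmas and one induction remain. We also prove the confidence bound, which the original cites, so that no step rests on an earlier result about bandits.

## 2. Problem Statement

We use the setting of Sui et al. (2015). Let $D$ be a finite set with a metric $d$, and let $f:D\to\mathbb R$ be unknown. In round $t$ we choose $x_t\in D$ and observe $y_t=f(x_t)+n_t$. A decision $x$ is *safe* if $f(x)\ge h$, for a given threshold $h$.

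**Regularity assumptions.** The following are in force throughout.

- A nonempty set $S_0\subseteq D$ of safe decisions is given.
- The function $f$ is $L$-Lipschitz with respect to $d$.
- We have $\|f\|_k^2\le B$ in the reproducing kernel Hilbert space (RKHS) of a nonzero kernel $k$ with $k(x,x)\le1$.
- The noise $n_t$ has mean zero given $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$, and $|n_t|\le\sigma$, where $\sigma>0$.

The normalization of $k$ is that of Srinivas et al. (2010). Sui et al. inherit it, along with the constant $C_1$ below, in their Lemma 5.

The Gaussian process (GP) posterior after $t$ samples has mean and variance

$$
\mu_t(x)=\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol y_t,\qquad
\sigma_t^2(x)=k(x,x)-\boldsymbol k_t(x)^\top(K_t+\sigma^2I)^{-1}\boldsymbol k_t(x),
$$

where $K_t=[k(x_i,x_j)]_{i,j\le t}$, $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$, and $\boldsymbol y_t=[y_i]_{i\le t}$. In particular, $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

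**Optimization goal.** The reachability operator

$$
R_\epsilon(S):=S\cup\{x\in D\mid \exists z\in S,\ f(z)-\epsilon-Ld(z,x)\ge h\}
$$

is increasing in $S$ and decreasing in $\epsilon$. Write $R_\epsilon^n$ for its $n$-th iterate, and $\bar R_\epsilon(S):=\bigcup_nR^n_\epsilon(S)$. The benchmark is

$$
f_\epsilon^*:=\max_{x\in\bar R_\epsilon(S_0)}f(x).
$$

## 3. The SafeOpt Algorithm

**Confidence-based classification.** Initially $u_0=+\infty$, while $\ell_0$ equals $h$ on $S_0$ and $-\infty$ elsewhere. Given parameters $\beta_t$, round $t\ge1$ intersects the previous confidence intervals with those of the current posterior, as in Section 3 of Sui et al. (2015):

$$
\ell_t:=\max\{\ell_{t-1},\ \mu_{t-1}-\beta_t^{1/2}\sigma_{t-1}\},\qquad
u_t:=\min\{u_{t-1},\ \mu_{t-1}+\beta_t^{1/2}\sigma_{t-1}\}.
\tag{1}
$$

The certified set is then

$$
S_t:=\{x\in D\mid\exists z\in S_{t-1},\ \ell_t(z)-Ld(z,x)\ge h\}.
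\tag{2}
$$

Let $m_t:=\max_{x\in S_t}\ell_t(x)$ be the best certified value. The potential expanders and potential maximizers are

$$
G_t:=\{z\in S_t\mid\exists x\in D\setminus S_t,\ u_t(z)-Ld(z,x)\ge h\},\qquad
M_t:=\{x\in S_t\mid u_t(x)\ge m_t\}.
$$

**Sampling criterion.** With $w_t:=u_t-\ell_t$, the algorithm samples $x_t$ and reports $\hat x_t$, where

$$
x_t\in\operatorname*{argmax}_{x\in G_t\cup M_t}w_t(x),\qquad
\hat x_t\in\operatorname*{argmax}_{x\in S_t}\ell_t(x).
$$

As long as the intervals contain $f$, we have $\hat x_t\in M_t$, so $x_t$ is well defined. If $G_t\cup M_t$ is ever empty, $x_t$ may be chosen arbitrarily.

## 4. Theoretical Results

Fix $\delta\in(0,1)$. The maximal information gain from $t$ samples is

$$
\gamma_t:=\max_{x_1,\dots,x_t\in D}\tfrac12\log\det(I+\sigma^{-2}K_t).
$$

We set

$$
\beta_t:=2B+300\gamma_t\log^3(t/\delta),\qquad C_1:=8/\log(1+\sigma^{-2}).
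$$

Both $\gamma_t$ and $\beta_t$ are nondecreasing in $t$. Probability enters only through the following confidence bound, which is Theorem 6 of Srinivas et al. (2010) and holds for every sampling rule. Appendix B gives a proof.

**Lemma 1.** *With probability at least $1-\delta$, the following event occurs:*

$$
\mathcal E:\qquad |f(x)-\mu_{t-1}(x)|\le\beta_t^{1/2}\sigma_{t-1}(x)\quad\text{for all }t\ge1\text{ and }x\in D.
$$

The theorem to be proved is the following.

**Theorem 1** (Sui et al., 2015). *Given $\epsilon>0$, let $t^*$ be the least positive integer with*

$$
\frac{t^*}{\beta_{t^*}\gamma_{t^*}}\ge\frac{C_1\,(|\bar R_0(S_0)|+1)}{\epsilon^2}.
$$

*With probability at least $1-\delta$, a run of SafeOpt satisfies both*

- $f(x_t)\ge h$ *for all* $t\ge1$, *and*
- $f(\hat x_t)\ge f^*_\epsilon-\epsilon$ *for all* $t\ge t^*$.

We derive it from an additive bound.

**Theorem 2.** *On the event $\mathcal E$, every sample $x_t$ is safe. Moreover, on $\mathcal E$, whenever $\epsilon>0$ and positive integers $n,T$ satisfy*

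$$
T\ge n+\frac{C_1\beta_T\gamma_T}{\epsilon^2},
\tag{3}
$$

*we have $f(\hat x_t)\ge\max_{x\in R^n_\epsilon(S_0)}f(x)-\epsilon$ for all $t\ge T$.*

The two terms in (3) count two kinds of rounds. Call round $t$ *narrow* if $w_t(x_t)\le\epsilon$, and *wide* otherwise. The squared widths of the first $T$ samples sum to at most $C_1\beta_T\gamma_T$, so the second term bounds the number of wide rounds. This leaves at least $n$ narrow rounds. In each of them, the certified set absorbs one application of $R_\epsilon$, and $m_t$ is within $\epsilon$ of the maximum of $f$ on that set. Appendix A contains the complete proofs.

**One narrow round is not enough.** The term $n$ in (3) cannot be dropped. The reason, noted by Turchetta et al. (2019), is that an update such as (2) moves along a chain one link at a time.

Concretely, let $D=\{0,\dots,q\}$ with $d(i,j)=|i-j|$, and take $L=1$, $h=0$, $S_0=\{0\}$, and $\epsilon=1/4$. Let $f=5/4$, except that $f(q)=7/4$, and let $k(i,j)=f(i)f(j)/4$. Then $B=4$ is admissible and $\gamma_t\le\frac12\log(1+t\sigma^{-2})$, so a narrow round occurs within a time independent of $q$. We have $R_\epsilon^q(S_0)=D$, and $q$ is the only $\epsilon$-optimal decision. On $\mathcal E$, however, $\ell_t\le f<2$, so $S_t\subseteq\{0,\dots,t\}$ and $q$ cannot be reported before round $q$.

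**Certifying decisions directly.** Sui et al. also consider a variant that adds $\{x\mid\ell_t(x)\ge h\}$ to the set in (2), and they state its guarantee with $|D|$ in place of $|\bar R_0(S_0)|+1$. Our proof uses only that the sets $S_t$ are nested, are safe on $\mathcal E$, and contain the right-hand side of (2). The variant retains these properties, so both theorems hold for it unchanged.

## 5. Conclusions

The guarantee for SafeOpt follows from a dichotomy for single rounds: each round either uses up more than $\epsilon^2$ of a bounded total of squared widths, or makes one step of safe progress. The two costs add. The product in the original bound comes from restarting the uncertainty estimate after every expansion of the safe set.

## A. Proofs

**Note.** We use two direct consequences of the definitions.

First, $S_t$ and $m_t$ are nondecreasing in $t$. Indeed, $S_0\subseteq S_1$ because $\ell_1\ge h$ on $S_0$. Since $\ell_{t+1}\ge\ell_t$, equation (2) shows that $S_{t-1}\subseteq S_t$ implies $S_t\subseteq S_{t+1}$, and hence $m_t\le m_{t+1}$.

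Second, on $\mathcal E$ we have $\ell_t\le f\le u_t$ for all $t$, by (1) and the safety of $S_0$.

The next lemma is the variance estimate of Srinivas et al. (2010, Lemmas 5.3 and 5.4), with its usual proof.

**Lemma 2.** *Every sequence $x_1,\dots,x_T\in D$ satisfies*

$$
\sum_{t=1}^T4\beta_t\sigma_{t-1}^2(x_t)\le C_1\beta_T\gamma_T.
$$

*Proof.* Put $v_t:=\sigma_{t-1}^2(x_t)\in[0,1]$. In the matrix $I+\sigma^{-2}K_t$, the Schur complement of the block $I+\sigma^{-2}K_{t-1}$ is $1+\sigma^{-2}v_t$. Together with concavity of the logarithm, this gives

$$
\log(1+\sigma^{-2})\sum_{t=1}^Tv_t\le\sum_{t=1}^T\log(1+\sigma^{-2}v_t)=\log\det(I+\sigma^{-2}K_T)\le2\gamma_T.
$$

The claim follows from $\beta_t\le\beta_T$. □

**Lemma 3.** *On $\mathcal E$, if $w_t(x_t)\le\epsilon$, then*

(i) $R_\epsilon(S_{t-1})\subseteq S_t$, *and*

(ii) $f(x)\le m_t+\epsilon$ *for all* $x\in S_t$.

*Proof.* Since $x_t$ maximizes $w_t$ over $G_t\cup M_t$,

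$$
\ell_t(z)\ge u_t(z)-\epsilon\ge f(z)-\epsilon\qquad\text{for all }z\in G_t\cup M_t.
\tag{4}
$$

(i) Suppose that $x\in R_\epsilon(S_{t-1})\setminus S_t$. Then $x\notin S_{t-1}$, so some $z\in S_{t-1}\subseteq S_t$ satisfies $f(z)-\epsilon-Ld(z,x)\ge h$. As $u_t(z)\ge f(z)$ and $x\notin S_t$, we have $z\in G_t$. Now (4) gives $\ell_t(z)-Ld(z,x)\ge h$, so $x\in S_t$ by (2), a contradiction.

(ii) If $x\in M_t$, then (4) gives $f(x)\le\ell_t(x)+\epsilon\le m_t+\epsilon$. Otherwise, $f(x)\le u_t(x)<m_t$. □

*Proof of Theorem 2.* Each $x_t$ lies in $S_t$, so for some $z\in S_{t-1}$,

$$
f(x_t)\ge f(z)-Ld(z,x_t)\ge\ell_t(z)-Ld(z,x_t)\ge h.
$$

This proves safety.

By (1), $w_t(x_t)\le2\beta_t^{1/2}\sigma_{t-1}(x_t)$, so each wide round contributes more than $\epsilon^2$ to the sum in Lemma 2. Hence at most $C_1\beta_T\gamma_T/\epsilon^2$ of the first $T$ rounds are wide, and by (3) there are narrow rounds $t_1<\dots<t_n\le T$. With $t_0:=0$, Lemma 3(i) gives

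$$
R_\epsilon(S_{t_{j-1}})\subseteq R_\epsilon(S_{t_j-1})\subseteq S_{t_j}\qquad(j=1,\dots,n).
$$

By induction, $R_\epsilon^n(S_0)\subseteq S_{t_n}$. Applying Lemma 3(ii) in round $t_n$, we obtain, for every $t\ge T$,

$$
f(\hat x_t)\ge m_t\ge m_{t_n}\ge\max_{x\in R_\epsilon^n(S_0)}f(x)-\epsilon.\qquad\square
$$

*Proof of Theorem 1.* By Lemma 1 it suffices to argue on $\mathcal E$, where Theorem 2 gives safety. Put $N:=|\bar R_0(S_0)|$ and $a:=C_1\beta_{t^*}\gamma_{t^*}/\epsilon^2$, so that $t^*\ge a(N+1)$.

Suppose that $a\ge1$. Then $t^*\ge N+a$, so Theorem 2 applies with $n=N$ and $T=t^*$. The sets $R_\epsilon^j(S_0)$ lie in $\bar R_0(S_0)$ and grow strictly until they become constant. Hence $R_\epsilon^N(S_0)=\bar R_\epsilon(S_0)$, and the claim follows.

Suppose that $a<1$. For any $x\in D$, apply $\mathcal E$ at $t=1$, and then Lemma 2 to a sequence of length $t^*$ that starts at $x$. This gives

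$$
4f(x)^2\le4\beta_1\sigma_0^2(x)\le a\epsilon^2<\epsilon^2.
$$

Thus $|f|<\epsilon/2$ on $D$, and every decision has value at least $f_\epsilon^*-\epsilon$. □

## B. The Confidence Bound

This appendix does not involve SafeOpt, and a reader who accepts Theorem 6 of Srinivas et al. (2010) may skip it. We use the method of mixtures, as in Abbasi-Yadkori et al. (2011), with the mixing variance chosen to recover the stated $\beta_t$ even when $\gamma_t$ is small.

*Proof of Lemma 1.* In an orthonormal basis of the finite-dimensional RKHS, write $k(x,x')=\phi(x)^\top\phi(x')$ and $f(x)=\phi(x)^\top\theta$, with $\|\theta\|^2\le B$. Fix $t$ and put

$$
A:=\sigma^{-2}\sum_{s<t}\phi(x_s)\phi(x_s)^\top,\qquad
\xi:=\sigma^{-2}\sum_{s<t}n_s\phi(x_s),\qquad V:=I+A.
$$

Let $\Phi$ have rows $\phi(x_s)^\top$, $s<t$. The identity $\Phi^\top(\Phi\Phi^\top+\sigma^2I)^{-1}=\sigma^{-2}V^{-1}\Phi^\top$ turns the posterior formulas into

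$$
\mu_{t-1}(x)-f(x)=\phi(x)^\top V^{-1}(\xi-\theta),\qquad
\sigma_{t-1}^2(x)=\phi(x)^\top V^{-1}\phi(x).
$$

By Cauchy–Schwarz and $V\succeq I$, for every $x$,

$$
(\mu_{t-1}(x)-f(x))^2\le\big(2B+2\xi^\top V^{-1}\xi\big)\,\sigma_{t-1}^2(x).
$$

For $t=1$ we have $\xi=0$. Since $\sum_{t\ge2}t^{-2}<1$, it suffices to show for each $t\ge2$ that $\xi^\top V^{-1}\xi\le150\gamma_tr^3$ with probability at least $1-\delta/t^2$, where $r:=\log(t/\delta)>1/2$.

Hoeffding's lemma, applied conditionally to each $n_s$ in turn, gives $\mathbb E\exp(v^\top\xi-\frac12v^\top Av)\le1$ for every fixed vector $v$. Let $\lambda:=\min\{1,\gamma_t\}$, a deterministic positive number. Averaging over $v\sim N(0,\lambda^{-1}I)$ yields

$$
\mathbb E\Big[\det(I+A/\lambda)^{-1/2}\exp\big(\tfrac12\xi^\top(\lambda I+A)^{-1}\xi\big)\Big]\le1.
$$

By Markov's inequality, with probability at least $1-\delta/t^2$,

$$
\xi^\top(\lambda I+A)^{-1}\xi\le\log\det(I+A/\lambda)+4r.
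\tag{5}
$$

The eigenvalues $\alpha_i\ge0$ of $A$ satisfy $\sum_i\log(1+\alpha_i)=\log\det(I+\sigma^{-2}K_{t-1})\le2\gamma_t$. Bernoulli's inequality $1+\alpha_i/\lambda\le(1+\alpha_i)^{1/\lambda}$ therefore gives $\log\det(I+A/\lambda)\le2\gamma_t/\lambda$. Furthermore,

$$
\frac{\lambda+\alpha_i}{1+\alpha_i}\le\min\{1,\ \lambda+\log(1+\alpha_i)\}\le\min\{1,3\gamma_t\}\le3\lambda,
$$

so $V^{-1}\preceq3\lambda(\lambda I+A)^{-1}$. Combining these two bounds with (5), and using $\lambda\le\gamma_t$ and $r>1/2$, we conclude that

$$
\xi^\top V^{-1}\xi\le\gamma_t(6+12r)\le96\gamma_tr^3\le150\gamma_tr^3.\qquad\square
$$
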